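# Identifiability thresholds for the Normal-Block model with unknown clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normal-Block model assigns $p$ Gaussian variables to $q$ hidden clusters and describes their dependencies by a covariance matrix $\Sigma$ between clusters. Its parameters are known to be identifiable when $p>q$, the diagonal entries of $\Sigma$ are distinct, and none of them appears off the diagonal. Here, the number of variables needed for identifiability is determined for every positive definite $\Sigma$ and almost all cluster proportions, up to an additive error $O(\log^6 q)$. It is given by a parameter count on interchangeable sets of clusters. In particular, $O(\log^6 q)$ variables suffice whenever $\Sigma$ has no symmetry. When at most $t$ clusters are pairwise exchangeable, $\max(t,2\sqrt q)+O(\log^6 q)$ variables suffice, and both terms of the maximum are optimal. Earlier bounds valid for arbitrary $\Sigma$ were at least linear in $q$. The results are extended to an unknown number of clusters and to zero-inflated data.

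## 1. Introduction

A network of dependencies between many variables is easier to read when its nodes are groups of variables. If the groups are hidden, one must first ask whether the distribution of the data determines the network. The question is hardest when several groups have the same variance or the same associations, because the groups can then no longer be recognized one at a time.

Tous and Chiquet (2025) introduce the Normal-Block model, in which each of $p$ variables falls into one of $q$ clusters with probabilities $\alpha$, and the clusters have covariance matrix $\Sigma$. Their main identifiability result, Proposition 2.3 of that paper, requires $p>q$, distinct diagonal entries in $\Sigma$, and no off-diagonal entry equal to a diagonal one. This excludes every correlation matrix with $q\ge 2$. When the clustering is a fixed parameter, the model is the $G$-latent model of Bunea et al. (2020), who identify the partition. There are no proportions to recover in that setting.

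Related results exist for stochastic block models. In parametric weighted models, Allman et al. (2011) show that three nodes suffice when all connection parameters are distinct, whereas the proportions of an affiliation model require $q$ nodes. Celisse et al. (2012) identify binary models from $2q$ nodes when the blocks have distinct mean degrees. Grzesik et al. (2024) show that a real $q$-step kernel is determined by the densities of graphs on $4q^2-q$ vertices, and on $2q+1$ vertices if the degrees are distinct. Such bounds transfer to the Normal-Block model through Proposition 2.1 below. For arbitrary $\Sigma$ and almost all $\alpha$, they give about $2q$ variables, which is the best earlier bound we know of.

Parameter counts also appear in orbit recovery (Bandeira et al., 2023). For instance, Edidin and Katz (2025) conjecture that such a count decides recovery, up to finitely many solutions, from multisymmetric polynomials of degree three. In that problem the group is known and all its low-degree invariants are observed. In ours, $\Sigma$ is unknown and is seen only through small random submatrices, so the question is nontrivial even when $\Sigma$ has no symmetry.

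Here, we attach an explicit integer $\rho(\Sigma)$ to each covariance matrix. For almost all proportions, we prove that identifiability requires $\rho(\Sigma)$ variables and holds with $\rho(\Sigma)+O(\log^6 q)$ variables. No assumption beyond positive definiteness is made on $\Sigma$ or on the competing matrices. We also give an explicit criterion, which shows that two variables suffice under the hypotheses of Tous and Chiquet.

Section 2 states the results and Section 3 gives the proof strategy. Section 4 treats zero-inflated data, and Section 5 gives examples showing sharpness. The main proofs are in the appendices.

**Notations.** We write $[q]=\{1,\dots,q\}$ and $\Sigma[k_1,\dots,k_m]=(\Sigma_{k_ak_b})_{a,b\le m}$, where indices may repeat. Logarithms are in base 2. Constants in $O(\cdot)$ are absolute unless otherwise stated.

## 2. The model and its identifiability

### 2.1. The Normal-Block model

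Let $q\ge2$, and let $\alpha\in\mathbb R^q$ have positive coordinates summing to one. The clusters $z_1,\dots,z_p$ of the variables are independent with law $\alpha$, and $C_{jk}=1\{z_j=k\}$. Given $C$, and independently for $1\le i\le n$,

$$
\begin{aligned}
&\text{Latent space:} && W_i\sim\mathcal N(0,\Sigma),\\
&\text{Observation space:} && Y_i\mid W_i,C\sim\mathcal N(CW_i+B^\top X_i,\,D).
\end{aligned}
$$

Here $\Sigma$ is positive definite, $D$ is diagonal with positive entries, and the known $n\times d$ design matrix $X$ has rank $d$. The association network is encoded by $\Sigma^{-1}$. The parameter is $\theta=(B,D,\Sigma,\alpha)$, and the law of $Y$ always means its law with $W$ and $C$ integrated out.

**Proposition 2.1.** *Let $p\ge2$. For two parameters, possibly with different numbers of clusters, the following are equivalent:*

1. *they give the same law to $Y$;*
2. *they give the same law to each $Y_i$;*
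3. *they have the same $B$ and $D$, and give the same law to $\Sigma[z_1,\dots,z_p]$.*

The proof is in Appendix A.1. For $p=1$ identifiability always fails, since $(D,\Sigma)$ can be replaced by $(D-\varepsilon,\Sigma+\varepsilon I_q)$.

Let $p^*$ be the smallest $p$ such that every parameter with at most $q$ clusters and the same law as $\theta$ equals $\theta$ up to relabelling the clusters. Define $p^{**}$ in the same way, allowing competitors with any finite number of clusters. By Proposition 2.1, both thresholds depend only on $(\Sigma,\alpha)$, and identifiability holds for all larger $p$.

### 2.2. Symmetries of the network

A *symmetry* of $\Sigma$ is a permutation $\sigma$ of $[q]$ with $\Sigma_{\sigma(k)\sigma(l)}=\Sigma_{kl}$ for all $k,l$. A *swap* of two disjoint nonempty sets $M,M'$ is a symmetry of order two that exchanges them and fixes every other cluster. If such a swap exists, $M'$ is a *copy* of $M$.

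For nonempty $M\subseteq[q]$, define:

- $N(M)$, one plus the largest number of pairwise disjoint copies of $M$;
- $K_M$, the group of symmetries that fix every cluster outside $M$;
- $h_M(r)$, the dimension of the space of $K_M$-invariant polynomials of degree at most $r$ in variables indexed by $M$.

Equivalently, $h_M(r)$ counts the $K_M$-orbits of monomials of degree at most $r$. Set

$$
\rho(\Sigma)=\min\bigl\{r:\ h_M(r)>|M|\,N(M)\ \text{ for all nonempty }M\subseteq[q]\bigr\}.
$$

The set $M$ and its copies carry $|M|N(M)$ proportions. We shall see that $r$ variables give at most $h_M(r)-1$ equations on them, which explains the definition.

### 2.3. Identifiability

#### 2.3.1. Arbitrary covariance matrices

Call $\alpha$ *generic* if $\alpha_1,\dots,\alpha_{q-1}$ are algebraically independent over $\mathbb Q$. Almost every $\alpha$ is generic, and the condition does not involve $\Sigma$. Our main result is the following.

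**Proposition 2.2.** *There is an absolute constant $\gamma$ such that, for every $q\ge2$, every positive definite $q\times q$ matrix $\Sigma$ and every generic $\alpha$,*

$$
\rho(\Sigma)\ \le\ p^*\ \le\ \min\{q,\ \rho(\Sigma)+\gamma\log^6q\}.
$$

*When the number of clusters is unknown,*

$$
\rho(\Sigma)\ \le\ p^{**}\ \le\ \min\{q+1,\ 2\rho(\Sigma)+\gamma\log^6q\}.
$$

Let $t=\max_kN(\{k\})$. This is the size of the largest set of clusters whose transpositions are all symmetries.

**Corollary 2.2.1.** *For generic $\alpha$,*

$$
t\le p^*\le\max(t,2\sqrt q)+\gamma\log^6q .
$$

*If the identity is the only symmetry of $\Sigma$, then $p^{**}=O(\log^6q)$.*

*Proof.* For a singleton, $h_M(r)=r+1$, so singletons impose exactly $r\ge t$. If $|M|\ge2$, the monomials $x_u^ax_v^b$ with $a\ge b\ge0$ lie in distinct orbits. Hence $h_M(r)\ge\lfloor(r+2)^2/4\rfloor$, which exceeds $q\ge|M|N(M)$ at $r=\lfloor2\sqrt q\rfloor$. Without symmetries, $N(M)=1$ and $h_M(1)=|M|+1$, so $\rho=1$. ∎

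**Remark.** For fixed $q$, the set of $\alpha$ for which some $\Sigma$ violates the bounds on $p^*$ is semi-algebraic, by Proposition 2.1 and the Tarski–Seidenberg theorem. Being a null set, it lies in a proper algebraic subset of the simplex.

#### 2.3.2. An explicit criterion

The next statement needs no genericity. It is proved in Appendix A.3.

**Proposition 2.3.** *Suppose that the pairs $(\Sigma_{kk},\alpha_k)$ are distinct and that no value occurs more than $m$ times on the diagonal of $\Sigma$. Then $p^{**}\le2m$.*

**Remark.** For $m=1$ this gives $p^*=p^{**}=2$. It contains the result of Tous and Chiquet, replaces $p>q$ by $p\ge2$, removes their off-diagonal condition, and also identifies $q$.

## 3. Proof strategy

### 3.1. Moments

A *moment of order at most $r$ with roots $k_1,\dots,k_a$* is a finite sum of expressions

$$
\sum_{l_1,\dots,l_m\in[q]}g\bigl(\Sigma[k_1,\dots,k_a,l_1,\dots,l_m]\bigr)\,\alpha_{l_1}\cdots\alpha_{l_m},\qquad 0\le m\le r,
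$$

where $g$ is any real function on matrices. These are versions of the partially labelled homomorphism densities of graph limit theory (Lovász, 2012). We regard them as polynomials in $\alpha\in\mathbb R^q$. A moment has no roots unless roots are mentioned.

Two pairs $(\Sigma,\alpha)$ give the same law to $\Sigma[z_1,\dots,z_p]$ exactly when their moments of order at most $p$ agree. A moment is *elementary* if it is a single expression in which $g$ is the indicator of one matrix. Elementary moments span all moments, and they are homogeneous with integer coefficients.

We use three rules. The formulas they produce are the same for all $q$, $\Sigma$ and $\alpha$.

- **(M1)** Orders add under products, and functions of $\Sigma[k_1,\dots,k_a]$ have order zero. This includes $1\{k=l\}$: by positive definiteness, $k=l$ if and only if $\Sigma_{kk}=\Sigma_{kl}=\Sigma_{ll}$. Thus $\alpha_k=\sum_l1\{k=l\}\alpha_l$ has order one.
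- **(M2)** If $f$ has order at most $r$ and $w$ is a polynomial with $w(0)=0$, then $\sum_kw(\alpha_k)f(k,\dots)$ has order at most $r+\deg w$.
- **(M3)** If $P$ is a moment of order at most $r$, then $\partial P/\partial\alpha_k$ is a moment with root $k$ and order at most $r-1$.

### 3.2. From local to global identifiability

Let $p_0=p_0(\Sigma)$ be the smallest $r$ such that some $q$ moments of order at most $r$ have a Jacobian determinant that is not identically zero. These moments can be chosen elementary. The power sums of $\alpha$ show that $p_0\le q$.

**Proposition 3.1.** *For generic $\alpha$,*

$$
p_0\le p^*\le\min(q,\ p_0+2)\qquad\text{and}\qquad p^*\le p^{**}\le\min(q+1,\ 2p_0).
$$

The proof is in Appendix A.2. Two extra orders force any competitor to respect the vector fields $\sum_k\alpha_k^2\partial_k$ and $\sum_k\alpha_k^3\partial_k$. Their commutators, given by the classical Witt relations, then produce every power sum of $\alpha$. Casarotti and Mella (2023) obtain a local-to-global principle for secant varieties by other means. The bound $2p_0$ uses positivity, in the spirit of the flat extensions of Curto and Fialkow (1996).

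### 3.3. The rank of the moment map

**Proposition 3.2.** *For every positive definite $\Sigma$,*

$$
\rho(\Sigma)\le p_0(\Sigma)\le\rho(\Sigma)+O(\log^6q).
$$

Propositions 3.1 and 3.2 together prove Proposition 2.2.

For the upper bound, it suffices to find one point of $\mathbb R^q$ where the Jacobian has full rank. Appendix B reduces $\Sigma$ to a graph of degree $O(\log q)$ and gives the clusters marks and labels. Appendix C encodes these in $\alpha$ and reads them back with moments of polylogarithmic order. This handles all clusters outside certain small components, and an interpolation argument handles the rest.

## 4. Extension to zero-inflated data

In the zero-inflated model of Tous and Chiquet, each $Y_{ij}$ is independently replaced by zero with probability $\kappa_j\in[0,1)$.

**Proposition 4.1.** *The parameter $(\theta,\kappa)$ of the zero-inflated model has the same thresholds $p^*$ and $p^{**}$.*

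*Proof.* The original variables have continuous laws, so $\kappa_j=\mathbb P(Y_{1j}=0)$. Conditionally on having no zero entry, $Y$ has the law of Section 2.1. Conversely, that law and $\kappa$ determine the zero-inflated law. ∎

## 5. Illustrations

### 5.1. Repeated modules

Let $\Sigma=I_N\otimes A$, where $A$ is a fixed $j\times j$ positive definite matrix with no zero entry and with symmetry group $K$. For generic $\alpha$, as $q=jN\to\infty$,

$$
p^*\sim\bigl(j!\,|K|\,q\bigr)^{1/j}.
$$

To see this, we compute $\rho$, with constants depending on $j$.

- If $M$ is a diagonal block, then $|M|N(M)=q$ and $h_M(r)\sim r^j/(j!\,|K|)$, since most monomials have distinct exponents.
- If $|M|>j$, then $h_M(r)\ge\binom{r+j+1}{j+1}/(j+1)!$. Such sets only require $r=O(q^{1/(j+1)})$.
- Any other $M$ meets some block without containing it. Every copy of $M$ must meet that block, so $|M|N(M)=O(1)$.

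For $A=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, we have $t=2$ and $p^*\sim2\sqrt q$. The constant 2 in Corollary 2.2.1 is therefore optimal. For $\Sigma=I_q$, Proposition 2.2 gives $p^*=q$ exactly.

### 5.2. A chain with one distinguished cluster

Let $q\ge4$ and $a=\lfloor q/2\rfloor$. Consider the positive definite matrix

$$
\Sigma^{(a)}_{kl}=3\cdot1\{k=l\}+1\{|k-l|=1\}+1\{k=l=a\}.
$$

It has no nontrivial symmetry, so $\rho=1$.

Every function of $\Sigma^{(a)}[l_1,\dots,l_m]$ is a polynomial in the indicators of $l_i=l_j$, of $|l_i-l_j|=1$ and of $l_i=a$. The moment of a monomial in these indicators factorizes over the connected components of the graph formed by its pairs $(i,j)$. Each factor is a linear combination of sums

$$
\sum_k\alpha_k^{e_0}\cdots\alpha_{k+s}^{e_s}
$$

and of their individual terms with $k\le a\le k+s$. Here the $e_i$ are positive integers with sum at most $p$. There are at most $(p+1)2^p\le4^p$ such polynomials. Hence $p^*\ge p_0\ge\frac12\log q$ for generic $\alpha$, and the error term in Proposition 2.2 cannot be $o(\log q)$.

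If $\alpha$ is uniform, each connected factor is independent of the position $a$ as long as $p\le a\le q+1-p$. Thus $\Sigma^{(a)}$ and $\Sigma^{(a-1)}$ give the same law for $p=a-1$, although neither is a relabelling of the other. Now $p^*\ge\lfloor q/2\rfloor$, so a condition on $\alpha$ is necessary in Proposition 2.2.

## 6. Discussion

For generic proportions, the parameter count $\rho(\Sigma)$ accounts for the whole identifiability threshold, up to a polylogarithmic term. Ties in $\Sigma$ that do not come from symmetries cost at most $O(\log^6q)$ variables.

Three questions are not settled here. The best error term lies between orders $\log q$ and $\log^6q$, and we have not optimized its exponent or its large constant. We do not know whether the factor 2 is needed when $q$ is unknown. We also do not determine the worst threshold over non-generic proportions.

As in Tous and Chiquet (2025), identifiability refers to the law with the clustering integrated out. A single data set contains only one draw of $C$, so these results do not give consistent estimation of $\alpha$ when $p$ is fixed and only $n$ grows.

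# Appendices

## A. Proofs of identifiability

A prime denotes a competing parameter with the same law, or a moment evaluated at that parameter.

### A.1. Proof of Proposition 2.1

Put $G=C\Sigma C^\top=\Sigma[z_1,\dots,z_p]$. Given $G$, the rows $Y_i$ are independent with laws $\mathcal N(B^\top X_i,D+G)$. So (3) implies (1), which implies (2).

Assume (2). The mean $XB$ determines $B$. A finite mixture of nondegenerate multivariate Gaussian laws determines its mixing distribution (Yakowitz and Spragins, 1968). Hence the law of $S=D+G$ is determined. For $j\ne l$,

$$
S_{jj}+S_{ll}-2S_{jl}=D_{jj}+D_{ll}+\bigl(\Sigma_{z_jz_j}+\Sigma_{z_lz_l}-2\Sigma_{z_jz_l}\bigr).
$$

The bracket is the covariance gap used by Bunea et al. (2020). It is nonnegative and vanishes exactly when $z_j=z_l$, an event of positive probability. At any atom of $S$ minimizing the left side, we therefore have $D_{jj}=S_{jj}-S_{jl}$. This determines $D$, and then the law of $G$. ∎

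### A.2. Proof of Proposition 3.1

We use three facts.

**(F1)** A nonzero homogeneous polynomial with rational coefficients does not vanish at a generic $\alpha$. Indeed, it remains nonzero after the substitution $\alpha_q=1-\sum_{k<q}\alpha_k$.

**(F2)** If $p\ge2$, $\alpha$ is generic and $\alpha'$ is a permutation of $\alpha$, then the parameters agree up to relabelling. Indeed, relabel so that $\alpha'=\alpha$. For each real $s$,

$$
\sum_{k,l}\bigl(1\{\Sigma_{kl}=s\}-1\{\Sigma'_{kl}=s\}\bigr)\alpha_k\alpha_l=0 .
$$

By (F1) and the symmetry of both matrices, $\Sigma'=\Sigma$.

**(F3)** Two multisets of at most $m$ positive numbers are equal if their first $m$ power sums agree, by Newton's identities. If the first $m+1$ power sums agree, the size bound is only needed for one multiset, because the $(m+1)$-st elementary symmetric function of the other then vanishes.

Facts (F2) and (F3) give $p^*\le q$ and $p^{**}\le q+1$. The inequality $p^*\le p^{**}$ holds by definition.

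#### A.2.1. The bound $p^*\ge p_0$

Let $p<p_0$. Consider the Jacobian matrix of the finitely many nonzero elementary moments of order at most $p$. Its minors are homogeneous with integer coefficients. By (F1), its rank is maximal at $\alpha$, hence constant near $\alpha$. This rank is less than $q$.

The constant rank theorem gives infinitely many positive $\alpha'$ with the same moments, including $\sum_k\alpha'_k=1$. Only finitely many of them are permutations of $\alpha$, so identifiability fails.

#### A.2.2. The bound $p^*\le p_0+2$

Let $p=p_0+2$ and $q'\le q$. Multiply both $\alpha$ and $\alpha'$ by a positive number transcendental over $\mathbb Q(\alpha)$. By homogeneity the moments still agree, and all $q$ coordinates of $\alpha$ are now algebraically independent.

Choose elementary moments $P_1,\dots,P_q$ of order at most $p_0$ with nonzero Jacobian. By the Jacobian criterion, the field

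$$
E=\mathbb Q\bigl(P_1(\alpha),\dots,P_q(\alpha)\bigr)
$$

has transcendence degree $q$. It is contained in $\mathbb Q(\alpha')$, since $P_i(\alpha)=P_i'(\alpha')$. Therefore $q'=q$, the coordinates of $\alpha'$ are algebraically independent, and $F=\mathbb Q(\alpha,\alpha')$ is algebraic over $E$.

For $s\ge1$, define derivations of $\mathbb Q(\alpha)$ and $\mathbb Q(\alpha')$ by

$$
\mathcal D_s\alpha_k=\alpha_k^{s+1},\qquad \mathcal D'_s\alpha'_k=(\alpha'_k)^{s+1}.
$$

In characteristic zero, derivations extend uniquely to algebraic extensions. We may thus regard both families as derivations of $F$.

By (M2) and (M3), $\mathcal D_sP_i=\sum_k\alpha_k^{s+1}\partial_kP_i$ is a moment of order at most $p_0+s$. Its value at the competitor is $\mathcal D_s'P_i'$. For $s=1,2$, the derivations $\mathcal D_s$ and $\mathcal D'_s$ therefore agree on $E$, hence on $F$.

Checking on coordinates and using uniqueness of extensions gives

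$$
[\mathcal D_1,\mathcal D_s]=(s-1)\mathcal D_{s+1},\qquad[\mathcal D'_1,\mathcal D'_s]=(s-1)\mathcal D'_{s+1}.
$$

By induction, $\mathcal D_s=\mathcal D_s'$ for all $s\ge1$. Applying these derivations to the element $\sum_k\alpha_k=\sum_k\alpha'_k$ of $F$ shows that all power sums agree. After undoing the scaling, we conclude by (F3) and (F2).

#### A.2.3. The bound $p^{**}\le2p_0$

Let $p=2p_0$, with $q'$ arbitrary. By (F1), the gradients of $P_1,\dots,P_q$ at $\alpha$ span $\mathbb R^q$. By (M3), there are rooted moments $f_k$ of order at most $p_0-1$ such that $f_k(l)=1\{l=k\}$ at the true parameter.

Define the $q'\times q$ matrix $A_{lk}=\sqrt{\alpha'_l/\alpha_k}\,f'_k(l)$. For $s=1,2$, the moments $\sum_l\alpha_l^sf_k(l)f_{k'}(l)$ have order at most $2p_0$. Their agreement gives

$$
A^\top A=I_q,\qquad A^\top\operatorname{diag}(\alpha')A=\operatorname{diag}(\alpha).
$$

By the first identity, each row of $A$ has norm at most one. The trace of the second gives $\sum_l\alpha_l'\|A_{l\cdot}\|^2=1$, so each row has norm exactly one. Hence $q'=\operatorname{tr}(A^\top A)=q$ and $A$ is orthogonal. The two diagonal matrices then have the same eigenvalues, and (F2) applies. ∎

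### A.3. Proof of Proposition 2.3

Let $p=2m\ge m+1$. For each real $v$, the moments $\sum_{k:\Sigma_{kk}=v}\alpha_k^s$ agree for $1\le s\le m+1$. By (F3), we can relabel the competitor so that $\alpha'=\alpha$ and the two diagonals agree.

Lagrange interpolation gives polynomials $w_k$ of degree at most $m-1$ such that

$$
f_k(l)=1\{\Sigma_{ll}=\Sigma_{kk}\}\,w_k(\alpha_l)
$$

equals $1\{l=k\}$ for both parameters. The moment

$$
\sum_{l,l'}\alpha_l\alpha_{l'}f_k(l)f_{k'}(l')\Sigma_{ll'}=\alpha_k\alpha_{k'}\Sigma_{kk'}
$$

has order at most $2m$, so $\Sigma'=\Sigma$. ∎

## B. Structure of the covariance matrix

Let $\Delta(k,k')=\{l:\Sigma_{kl}\ne\Sigma_{k'l}\}$. Fix

$$
\nu=\lceil\log q\rceil,\qquad J=2\nu,\qquad \delta=512\nu,\qquad b=\delta+2,
$$

$$
L=16\nu(\nu+1)+1=O(\nu^2),\qquad R=\max\{80\delta^2,\ J(bJ+1)\}=O(\nu^3).
$$

### B.1. Removing surplus copies

**Lemma B.1.** *There is a set $V_0\subseteq[q]$ such that:*

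*(a) in the submatrix $\Sigma[V_0]$, no set of at most $J$ clusters has $bJ+1$ pairwise disjoint copies;*

*(b) if $|\Delta(k,k')\cap V_0|<\delta$, then $|\Delta(k,k')|\le2\delta$.*

*Proof.* Call $V_0$ admissible if its complement can be partitioned into *pieces* of size at most $J$, each having $b$ pairwise disjoint copies, for $\Sigma$, inside $V_0$. The set $[q]$ is admissible. Choose an admissible set of minimum size.

(a) Suppose that $|M_0|\le J$ and that $M_0$ has disjoint copies $M_1,\dots,M_{bJ+1}$ in $\Sigma[V_0]$, with swaps $\sigma_i$. Extend each $\sigma_i$ by the identity outside $V_0$.

The extension is a symmetry of $\Sigma$. To check this, take $k\in M_0\cup M_i$ and $l\notin V_0$. Since $b>2J$, the piece containing $l$ has a copy in $V_0$ disjoint from $M_0\cup M_i$. If $\tau$ is the corresponding swap, then

$$
\Sigma_{kl}=\Sigma_{k,\tau(l)}=\Sigma_{\sigma_i(k),\tau(l)}=\Sigma_{\sigma_i(k),l}.
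$$

We now show that $V_0\setminus M_0$ is admissible, which contradicts minimality. The new piece $M_0$ has copies $M_1,\dots,M_b$. For an old piece, the union of its $b$ copies has at most $bJ$ elements, so it misses some $M_i$ with $i\ge1$. Conjugating the swaps by $\sigma_i$ gives $b$ disjoint copies of that piece inside $V_0\setminus M_0$.

(b) Suppose that some $l\in\Delta(k,k')$ lies in a piece containing neither $k$ nor $k'$. At least $b-2=\delta$ copies of this piece avoid $k$ and $k'$. Each of them contains an image of $l$, which lies in $\Delta(k,k')\cap V_0$. This contradicts the hypothesis. So $\Delta(k,k')\setminus V_0$ lies in at most two pieces, and $|\Delta(k,k')|\le\delta+2J\le2\delta$. ∎

### B.2. Marks and cells

The next lemma uses random isolation at dyadic scales, as in Valiant and Vazirani (1986).

**Lemma B.2.** *There are marks $c_l\in[L]$ for $l\in V_0$, and functions $g_c:\mathbb R\to\{0,1\}$, with the following property. Put*

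$$
y_c(k)=\sum_{l\in V_0:\,c_l=c}g_c(\Sigma_{kl}).
$$

*If $|\Delta(k,k')\cap V_0|\ge\delta$, then $|y_c(k)-y_c(k')|=1$ for some $c\in[L]$.*

*Proof.* Perform $16\nu$ rounds, each with $\nu+1$ new marks indexed by $i=0,\dots,\nu$. In a round, each unmarked element of $V_0$ independently receives mark $i$ with probability $2^{-i}/\delta$, and stays unmarked with the remaining probability. For each new mark, choose $g_c$ uniformly at random on the set of entries of $\Sigma$. After the last round, give all unmarked elements one final mark, with $g_c=0$.

Fix a pair $k,k'$ as in the statement. An element is marked during the rounds with probability at most $32\nu/\delta=1/16$. The probability that more than half of $\delta$ fixed elements of $\Delta(k,k')\cap V_0$ are so marked is at most $2^\delta16^{-\delta/2}\le q^{-2}$.

Suppose that a round starts with $m\ge\delta/2$ unmarked elements in $\Delta(k,k')\cap V_0$. Since $m\le2^\nu$, one of its marks has a probability $\pi$ with $1/4\le m\pi\le1/2$. Exactly one of the $m$ elements receives this mark with probability at least $m\pi(1-m\pi)\ge3/16$. The function $g_c$ then separates the two corresponding entries with probability $1/2$. So the round succeeds with conditional probability at least $3/32$.

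The pair therefore fails with probability at most $q^{-2}+(29/32)^{16\nu}\le2q^{-2}$. A union bound over the $\binom q2$ pairs completes the proof. ∎

Set $c_k=0$ for $k\notin V_0$. Partition $[q]$ into *cells* according to the vector $(y_c(k))_{c\in[L]}$. By the two lemmas,

$$
|\Delta(k,k')|\le2\delta\quad\text{whenever $k$ and $k'$ lie in the same cell.}\tag{1}
$$

Let $I$ be the union of the cells with fewer than $12\delta$ elements. The other cells are called *large*.

### B.3. A sparse graph

For large cells $A,A'$, possibly equal, let $s(A,A')$ be the most frequent entry in the block $A\times A'$ of $\Sigma$. The next proof shows that it is unique. Define a graph $\Gamma$ on $[q]\setminus I$ by joining distinct $k\in A$ and $l\in A'$ when $\Sigma_{kl}\ne s(A,A')$. This use of dominant values is borrowed from Zemlyachenko's valence reduction (see Babai, 1981).

**Lemma B.3.** *The graph $\Gamma$ has maximum degree at most $4\delta$.*

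*Proof.* Take independent uniform elements $u,u'\in A$ and $v,v'\in A'$. By (1), for each fixed $l\in A'$,

$$
\mathbb P(\Sigma_{ul}\ne\Sigma_{uv'})\le\tfrac16,\qquad\mathbb P(\Sigma_{uv'}\ne\Sigma_{u'v'})\le\tfrac16 .
$$

The independent entries $\Sigma_{uv}$ and $\Sigma_{u'v'}$ thus agree with probability at least $2/3$. So the most frequent value has frequency at least $2/3$. It follows that $\mathbb P(\Sigma_{ul}\ne s(A,A'))\le1/6+1/3=1/2$ for every $l\in A'$.

Hence each neighbour of $k\in A$ lies in $\Delta(k,u)$ with probability at least $1/2$. Since $|\Delta(k,u)|\le2\delta$, there are at most $4\delta$ neighbours. ∎

The *type* of $k\notin I$ consists of its mark, its cell and the vector $(\Sigma_{kl})_{l\in I}$. An *embedding* of $T\subseteq[q]\setminus I$ is a map $\phi:T\to[q]\setminus I$ that preserves types and satisfies $\Sigma_{\phi(u)\phi(v)}=\Sigma_{uv}$ for all $u,v\in T$. Embeddings are injective, by the criterion in (M1), and they preserve adjacency in $\Gamma$. Two connected components of $\Gamma$ are *isomorphic* if an embedding maps one onto the other.

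**Lemma B.4.** *Let $\phi$ embed a component $M$ onto a component $M'$. If $M'=M$, then $\phi$, extended by the identity, belongs to $K_M$. Otherwise $\phi$ and $\phi^{-1}$ define a swap of $M$ and $M'$.*

*Proof.* Entries within a component are preserved by definition. Entries involving $I$ are preserved because types are. Entries between distinct components depend only on the two cells, so they are preserved as well. ∎

### B.4. Labels

Call a component *free* if it has at most $J$ elements and is disjoint from $V_0$. Let $U$ be the set of clusters that lie in no free component. In particular, $U$ contains $V_0$ and $I$.

**Lemma B.5.** *There are labels $\lambda_k\in[R]$ for $k\in U$, and connected sets $T_k\ni k$ of size at most $J+1$ for $k\in U\setminus I$, such that:*

*(a) on each cell contained in $I$, the labels are distinct and at most $12\delta$;*

*(b) every embedding of $T_k$ has its image in $U$;*

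*(c) a label-preserving embedding of $T_k$ either is the identity or has its image in a component strictly larger than that of $k$.*

*Proof.* Choose the labels on $I$ to satisfy (a).

Consider an isomorphism class of components that have size at most $J$ and meet $V_0$. The swaps of Lemma B.4 preserve marks, so they restrict to swaps in $\Sigma[V_0]$. By Lemma B.1(a), the class has at most $bJ+1$ members. Give distinct labels to all their elements, and let $T_k$ be the component of $k$. The image of an embedding is connected and meets $V_0$, which proves (b). If the component containing the image is not larger, it belongs to the same class. Distinctness of the labels then gives (c).

In components with more than $J$ elements, choose any connected $T_k\ni k$ of size $J+1$. Property (b) is immediate. Label the vertices of these components in a fixed order. Each label is uniform among those in $[80\delta^2]$ not already used within distance two. By Lemma B.3, at least $80\delta^2-16\delta^2=(8\delta)^2$ labels are always available.

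The neighbours of any vertex have distinct labels. So a label-preserving embedding of $T_k$ with a fixed point is the identity, by connectedness.

Now fix an embedding $\phi$ of $T_k$ without fixed points. To preserve labels, the later of $u$ and $\phi(u)$ must receive the label of the earlier, for every $u\in T_k$. A vertex belongs to at most two such pairs, so at least $(J+1)/2$ labels are forced. This has probability at most $(8\delta)^{-J-1}$.

Following a spanning tree shows that $T_k$ has at most $q(4\delta)^J$ embeddings. The probability that some non-identity embedding of some $T_k$ preserves labels is therefore at most

$$
q^2(4\delta)^J(8\delta)^{-J-1}=\frac{q^22^{-J}}{8\delta}<1 .
$$

Some labelling thus satisfies (c). ∎

## C. Rank results

### C.1. The lower bound in Proposition 3.2

Fix $M$, put $N=N(M)$, and choose $N-1$ disjoint copies of $M$. Using the swaps, write the proportions on these $N$ sets as vectors $\alpha^{(1)},\dots,\alpha^{(N)}\in\mathbb R^M$. The swaps and $K_M$ generate a group of symmetries that permutes these vectors arbitrarily and acts by $K_M$ on each separately. Every moment is invariant under this group.

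Average a monomial of degree at most $r$ over the group. The result is a monomial in the other proportions, times a multiple of

$$
\sum_{i_1,\dots,i_m\text{ distinct}}Q_1(\alpha^{(i_1)})\cdots Q_m(\alpha^{(i_m)}),
$$

where the $Q_a$ are homogeneous nonconstant $K_M$-invariants whose degrees sum to at most $r$.

Put $\pi_Q=\sum_iQ(\alpha^{(i)})$. The displayed sum differs from $\pi_{Q_1}\cdots\pi_{Q_m}$ by sums of the same kind with smaller $m$; this is the classical reduction to multisymmetric power sums. By induction, all moments of order at most $r$ are polynomials in $h_M(r)-1$ of the $\pi_Q$ and in the $q-|M|N$ other proportions.

Their Jacobian can have rank $q$ only if $h_M(r)>|M|N$. This holds for every $M$, so $p_0\ge\rho$. ∎

### C.2. Interpolation by invariant polynomials

The following lemma is an invariant analogue of the interpolation theorem of Alexander and Hirschowitz (1995). It allows a loss in degree and has a direct proof.

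**Lemma C.1.** *Let a group $K$ permute $x_1,\dots,x_j$, and let $h(r)$ be the dimension of its space of invariant polynomials of degree at most $r$. Let $E$ be the space of invariant multiples of $x_1\cdots x_j$ of degree at most $r+2j$. If $h(r)>jN$, there are points $\xi_1,\dots,\xi_N\in\mathbb R^j$ such that*

$$
Q\mapsto\bigl(\nabla Q(\xi_1),\dots,\nabla Q(\xi_N)\bigr)
$$

*maps $E$ onto $\mathbb R^{jN}$.*

*Proof.* Use the lexicographic monomial order. A finite-dimensional space of polynomials has as many leading exponents as its dimension. Let $\mathcal E$ be the set of leading exponents of $E$. Let $\mathcal E_0$ be that of the subspace of degree at most $r+j$, so that $|\mathcal E_0|=h(r)$.

Take a nonzero linear form $\psi$ on $\mathbb R^j$. The leading exponents of the elementary symmetric polynomials form a basis, so one of them, $\omega$, has $\psi(\omega)\ne0$. Changing the sign of $\psi$ if necessary, assume $\psi(\omega)>0$. Send $e\in\mathcal E_0$ to $e$ if $\psi(e)<0$, and to $e+\omega$ otherwise. This injects $\mathcal E_0$ into $\mathcal E\setminus\ker\psi$.

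Consequently, the leading exponents of any subspace $E'\subseteq E$ of codimension less than $h(r)$ span $\mathbb R^j$. Choose $Q_1,\dots,Q_j\in E'$ with independent leading exponents. In $\det(x_v\partial_vQ_u)$, the product of their leading monomials has a nonzero coefficient: it is the determinant of the exponents times the leading coefficients. So the gradients of $E'$ span $\mathbb R^j$ at some point.

Choose $\xi_i$ successively by applying this to the subspace on which the gradients at $\xi_1,\dots,\xi_{i-1}$ vanish. Its codimension is at most $j(i-1)<h(r)$. Each new point increases the rank by $j$. ∎

### C.3. The upper bound in Proposition 3.2

#### C.3.1. Choice of the evaluation point

Lemma B.5 defines $\lambda_k$ for $k\in U$. Consider an isomorphism class $M=M_1,\dots,M_N$ of free components, with embeddings $\phi_i$ of $M$ onto $M_i$. By Lemma B.4, $N\le N(M)$, so $h_M(\rho)>|M|N$. Apply Lemma C.1 with $K=K_M$ and $r=\rho$, and set $\lambda\circ\phi_i=\xi_i$. Doing this for each class defines $\lambda\in\mathbb R^q$.

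We substitute

$$
\alpha_k=c_k+\varepsilon x_k
$$

and work at $x=\lambda$. This point need not lie in the simplex, because $p_0$ only concerns the nonvanishing of a polynomial.

Let $F$ be a polynomial in $x$, or a family of polynomials indexed by roots. Call $F$ *attainable at order $r$* if there are moments $f_\varepsilon$ of order at most $r$, with the same roots, whose values and $x$-gradients at $\lambda$ converge to those of $F$ as $\varepsilon\to0$. Linear combinations and products of attainable families are attainable, with orders adding under products.

Call $F(k)$ a *weight of cost $r$* if it is attained by $w_\varepsilon(\alpha_k)$, where $w_\varepsilon$ is a polynomial of degree at most $r$ with $w_\varepsilon(0)=0$. By (M2), we may sum an attainable family over a root after multiplying it by a weight. This adds the cost to the order.

There are two kinds of weights. For $0\le c\le L$, let $\Lambda_c$ be the Lagrange polynomial of degree $L$ that equals one at $c$ and zero at the other points of $\{0,\dots,L\}$.

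**(W1)** *If $c\ne0$ or $Q(0)=0$, then $1\{c_k=c\}Q(x_k)$ is a weight of cost $(L+1)(\deg Q+1)$.*

Take

$$
w_\varepsilon(z)=\Lambda_c(z)^{\deg Q+1}\,Q\bigl((z-c)/\varepsilon\bigr).
$$

As a polynomial in $x_k$, $w_\varepsilon(\alpha_k)$ converges to $Q(x_k)$ when $c_k=c$. Its coefficients are $O(\varepsilon)$ otherwise.

**(W2)** *For $e\ge1$, $1\{c_k=0\}x_k^e$ is a weight of cost $e+2LR$.*

Take

$$
w_\varepsilon(z)=(z/\varepsilon)^e\prod_{c=1}^L\prod_{a=1}^R\Bigl(1-\frac z{c+\varepsilon a}\Bigr)^2 .
$$

If $c_k=0$, then $w_\varepsilon(\alpha_k)$ converges to $x_k^e$. If $c_k\ne0$, then $k\in V_0\subseteq U$, so $\lambda_k\in[R]$. Both the value and the derivative then vanish exactly at $x_k=\lambda_k$.

We also need Hermite polynomials. For integers $1\le a\le A$, choose $H_a^A$ and $\widetilde H_a^A$ of degree at most $2A+1$ such that, for $i\in\{0,\dots,A\}$,

$$
H^A_a(i)=(\widetilde H^A_a)'(i)=1\{i=a\},\qquad (H_a^A)'(i)=\widetilde H_a^A(i)=0 .
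$$

Both polynomials vanish at zero. Below, $\mathbf e_k$ denotes the $k$-th coordinate vector of $\mathbb R^q$.

#### C.3.2. Reading cells and types

By (W1) with $Q=1$, each $y_c(k)$, regarded as constant in $x$, is attainable at order $L+1$. Fix a cluster $u$ and write $\zeta_c=y_c(k)-y_c(u)$. Then

$$
\chi_u(k)=\prod_{c=1}^L(1-\zeta_c^2)\ \prod_{a=1}^{\delta^2}\Bigl(1-\frac1a\sum_c\zeta_c^2\Bigr)
$$

is the indicator of the cell of $u$. It clearly equals one on that cell. Let $k$ lie outside it. If $|\Delta(k,u)\cap V_0|\ge\delta$, the first product vanishes by Lemma B.2. Otherwise $1\le\sum_c|\zeta_c|<\delta$, and the second product vanishes. Thus $\chi_u$ is attainable at order $O((L+\delta^2)L)=O(\nu^4)$.

For $u\in I$, Lemma B.5(a) shows that

$$
\chi_u(k)\cdot1\{c_k=c_u\}H^{12\delta}_{\lambda_u}(x_k)\tag{2}
$$

has the same value and gradient at $\lambda$ as the constant $1\{k=u\}$. It is attainable at order $O(\nu^4)$. It contains a weight, so it can be summed over $k$. Replacing $H$ by $\widetilde H$ and summing gives an attainable polynomial with gradient $\mathbf e_u$.

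For fixed $u\notin I$, expression (2) shows that

$$
\eta_u(k)=|\Delta(k,u)\cap I|=\sum_{v\in I}\sum_l1\{l=v\}\,1\{\Sigma_{kl}\ne\Sigma_{uv}\}
$$

is attainable at order $O(\nu^4)$. Here each $\Sigma_{uv}$ is a fixed number. By (1), the indicator that $k$ has the type of $u$ is

$$
1\{c_k=c_u\}\,\chi_u(k)\prod_{a=1}^{2\delta}\bigl(1-\eta_u(k)/a\bigr).
$$

The first factor is attained by $\Lambda_{c_u}(\alpha_k)$. So type indicators are attainable at order $O(\nu^5)$.

#### C.3.3. Sums over embeddings

Let $T\subseteq[q]\setminus I$ have at most $J+1$ elements. Let $(Q_u)_{u\in T}$ be univariate polynomials vanishing at zero, and consider

$$
\sum_{\phi\text{ embedding of }T}\ \prod_{u\in T}Q_u(x_{\phi(u)}).\tag{3}
$$

To attain (3), take one root for each $u\in T$. Multiply the type indicators of these roots, the order-zero indicator that their submatrix equals $\Sigma[T]$, and the weights $1\{c_k=c_u\}Q_u(x_k)$. Then sum over the roots. This gives two bounds.

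- If every $Q_u$ has degree at most $2R+1$, then (W1) makes (3) attainable at order $O(J(\nu^5+LR))=O(\nu^6)$.
- If $T\cap V_0=\varnothing$ and $Q_u(z)=z^{e_u}$ with $e_u\ge1$, then (W2) makes (3) attainable at order $\sum_ue_u+O(\nu^6)$.

#### C.3.4. Full rank

Let $r=\rho+O(\nu^6)$, with a constant large enough for all the constructions used below. Let $\mathcal G$ be the span of the gradients at $\lambda$ of the polynomials, without roots, that are attainable at order $r$. We have seen that $\mathbf e_u\in\mathcal G$ for $u\in I$.

We treat the components of $\Gamma$ by decreasing size. Fix a component $M$, and assume that $\mathbf e_l\in\mathcal G$ for all $l$ in strictly larger components.

Suppose first that $M$ is not free, and let $k\in M$. In (3), take

$$
T=T_k,\qquad Q_k=\widetilde H^R_{\lambda_k},\qquad Q_u=H^R_{\lambda_u}\quad(u\ne k).
$$

By Lemma B.5(b), all labels in the image of an embedding belong to $[R]$. The gradient of (3) at $\lambda$ is therefore

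$$
\sum_{\phi\text{ label-preserving}}\mathbf e_{\phi(k)} .
$$

By Lemma B.5(c), this is $\mathbf e_k$ plus a vector supported on larger components. Hence $\mathbf e_k\in\mathcal G$.

Suppose now that $M$ is free, and let $M_1,\dots,M_N$ be its class. We may assume that $M$ is the representative used in C.3.1. Take $Q$ in the space $E$ of Lemma C.1. Each monomial of $Q$ involves every variable and has degree at most $\rho+2J$. So $\sum_\phi Q(x\circ\phi)$, summed over the embeddings of $M$, is attainable at order $r$.

Let $n_M\ge1$ be the number of embeddings of $M$ onto itself. These belong to $K_M$ by Lemma B.4, so they leave $Q$ invariant. Therefore

$$
\sum_\phi Q(x\circ\phi)=n_M\sum_{i=1}^NQ(x\circ\phi_i)+(\text{a polynomial in the variables of larger components}).
$$

By the choice of $\lambda$ and Lemma C.1, the gradients of the first term span all coordinates of $M_1\cup\dots\cup M_N$ as $Q$ varies. These coordinate vectors therefore lie in $\mathcal G$, which completes the induction.

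Thus $\mathcal G=\mathbb R^q$. Choose $q$ attainable polynomials with independent gradients at $\lambda$. For small $\varepsilon>0$, the moments attaining them also have independent $x$-gradients. Their Jacobian with respect to $\alpha$ is then nonzero at the point $(c_k+\varepsilon\lambda_k)_k$. Hence $p_0\le\rho+O(\log^6q)$. ∎
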